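# Learning Invariant Representations from Complete Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that is independent of a nuisance given the label keeps its performance when the nuisance–label relationship shifts. When nuisances are missing, the simplest approach is to enforce independence on the complete cases. Goldstein et al. (2022) showed by example that this can accept a non-invariant model, and that it can reject an invariant one. We determine exactly when these failures occur within a label class, assuming ignorability and positivity. The two failures always occur together. The missingness mechanisms that avoid them are either all mechanisms measurable with respect to one σ-field, or a single two-parameter family. If the nuisance is finite-valued and depends on the features, every propensity that varies continuously over an interval fails. For binary nuisances we find the smallest possible size of the failure, up to constants. For continuous nuisances the same propensities can be harmless. Finally, we show that maximum likelihood exploits the failure even when the ideal model has zero complete-case penalty.

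**Keywords:** invariant representations, missing data, complete-case analysis, MMD

## 1 Introduction

A classifier trained in one hospital may learn to detect a comorbidity that happens to accompany the disease there. It then fails in hospitals where the two are related differently. One defense is to make the model independent of such a *nuisance* given the label (Makar et al., 2022; Veitch et al., 2021; Puli et al., 2022).

Nuisances are often recorded for only some patients. Goldstein et al. (2022) give two distributions showing that independence on those patients neither implies nor follows from independence on the population. They then correct the penalty using models of the missingness and of the nuisance. Their examples leave open how often a correction is needed. *For which missingness mechanisms does the observed-only penalty have the right solutions?* Missingness completely at random is one answer, and one might expect it to be the only one.

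We answer this question for arbitrary features and nuisances. First, we show that the two failures are equivalent, and that they are absent exactly when the inverse propensity lies in a certain linear space. Next, we show that this space has one of three forms. Two are explained by joint independence. In the third, missingness distorts the laws of both the nuisance and the representation, and the distortions cancel for every invariant representation at once. We then make the answer explicit for finite nuisances and bound the size of the failure. Last, we bound the test likelihood of the model that observed-only training selects.

## 2 Notation and background

**Notation.** Let $X$ be features in a standard Borel space, $Y$ a finite-valued label and $Z$ a nuisance. Let $\Delta=1$ when $Z$ is observed. A *representation* $H$ is a function of $X$ and independent noise. Identities between random variables hold almost surely. We write $\bar f=f-\mathbb Ef$.

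**Shifts and penalties.** The family $\mathcal F$ contains the distributions $P(Y)P_D(Z\mid Y)P(X\mid Y,Z)$, in which only the middle factor varies. If $H\perp Z\mid Y$, the law of $(H,Y)$ is the same throughout $\mathcal F$. A maximum mean discrepancy (MMD) penalty with a characteristic kernel vanishes exactly under this independence (Gretton et al., 2012). Its *observed-only* version vanishes exactly when $H\perp Z\mid Y,\Delta=1$.

**Assumptions and scope.** As in Goldstein et al. (2022), we assume ignorability and positivity:
$$P(\Delta=1\mid X,Y,Z)=G(X,Y)\ge\epsilon\quad\text{for some }\epsilon>0.$$
We call $G$ a *mechanism*. All results concern population quantities.

Their Proposition 2 concerns one class $Y=y$, and so do Sections 3.1–3.4. There we condition on $Y=y$ and drop it from the notation. Section 3.5 treats the penalty summed over classes.

**The two failures.** Call $H$ *invariant* if $H\perp Z$, and say that it *passes* if $H\perp Z\mid\Delta=1$. A *false pass* is a non-invariant representation that passes. A *false rejection* is an invariant one that does not pass. The mechanism is *harmless* if neither exists.

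These notions depend on the law of $Z$ only through its null sets. In particular, they do not depend on the strength of the spurious correlation.

## 3 Invariance on the observed data

### 3.1 The two failures occur together

Let $L^2_0$ be the real, square-integrable, mean-zero functions of $X$. Define
$$N=\{f\text{ bounded}:\mathbb E[f(X)\mid Z]=0\}.$$
Let $\mathcal N$ be its closure in $L_0^2$, and let $\mathcal V$ be the orthogonal complement of $\mathcal N$ in $L^2_0$. For a bounded function $a$ of $X$, define an operator on $L^2_0$ by
$$T_af=af-\mathbb E[af].$$
Let $\mathcal A=\{a\text{ bounded}:T_a\mathcal N\subseteq\mathcal N\}$. This is a linear space containing the constants.

**Proposition 1.** *The following are equivalent: (i) there is no false pass; (ii) there is no false rejection; (iii) $1/G\in\mathcal A$.*

The proof is in Appendix A. It has two immediate consequences.

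1. A logistic mechanism with bounded score $s$ has $1/G=1+e^{-\alpha}e^{-s(X)}$. Whether it is harmless does not depend on the intercept $\alpha$, which sets the overall rate of missingness.
2. Suppose the complete cases are weighted by $1/\hat G$, for a working mechanism $\hat G$, and then normalized. This replaces $G$ by a multiple of $G/\hat G$. The weighted penalty therefore has the right zeros exactly when $\hat G/G\in\mathcal A$.

### 3.2 Three kinds of harmless missingness

Two joint independences each imply that $H$ passes: $H\perp(Z,G)$ and $(H,G)\perp Z$. This suggests two collections of events determined by $X$:
$$\mathcal S_1=\{B: H\perp(Z,\mathbf 1_B)\text{ for every invariant }H\},$$
$$\mathcal S_2=\{B:(H,\mathbf 1_B)\perp Z\text{ for every invariant }H\}.$$
Our main result says that there is just one further possibility.

**Proposition 2 (trichotomy).** *Fix the law of $(X,Z)$. Then $\mathcal S_1$ and $\mathcal S_2$ are σ-fields, and one of the following holds.*

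1. *The harmless mechanisms are exactly the $\mathcal S_1$-measurable ones.*
2. *The harmless mechanisms are exactly the $\mathcal S_2$-measurable ones.*
3. *Both σ-fields are trivial. There is a bounded nonconstant $a_0$ such that the harmless mechanisms are exactly those of the form*
$$1/G=\alpha+\beta a_0(X).$$
*If $\beta\neq0$, then $\Delta\not\perp Z$, and $\Delta\not\perp H$ for some invariant $H$.*

*Cases 1 and 2 hold together only if every harmless mechanism is constant.*

Call the nonconstant mechanisms of case 3 *exceptional*. A given nuisance has at most one family of them. Even so, nearly every mechanism is exceptional for some nuisance.

**Proposition 3.** *Fix the law of $X$ and a mechanism $G$. If the support of $G(X)$ has at least three points, then $G$ is exceptional for some countably valued nuisance. Otherwise it is exceptional for no nuisance.*

Both proofs are in Appendix B.

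### 3.3 Finite nuisances

**Proposition 4.** *Let $Z$ take finitely many values, and put $a=1/G$. Then $\mathcal V$ is spanned by the functions $P(Z=z\mid X)-P(Z=z)$. The mechanism is harmless if and only if $\mathcal V$ has a basis in which each element*

- *vanishes outside one level set of $a$, or*
- *equals $1/(a-\lambda)$, where $\lambda$ lies in a gap of the support of $a$ and $\mathbb E[1/(a-\lambda)]=0$.*

*If $G$ is harmless, $G(X)$ has no atoms, and its support consists of $J$ intervals, then $\dim\mathcal V\le J-1$. In particular, if $G(X)$ has no atoms and its support is an interval, both failures occur unless $X\perp Z$.*

The proof is in Appendix C. The last statement holds for every such distribution, with no genericity or faithfulness assumption. Its false pass and false rejection can be taken deterministic and binary.

For binary $Z$, let $p_z$ be the density of $X$ given $Z=z$, and set
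$$v=\frac{p_1-p_0}{p_1+p_0}=\tanh(\ell/2),\qquad \ell=\log\frac{p_1}{p_0}.$$
Proposition 4 then reads
$$G\text{ is harmless}\iff(1/G-\alpha)\,v=\beta\quad\text{for some constants }\alpha,\beta.\tag{1}$$
If $0$ is in the support of $v$, then $\beta=0$, so $G$ must be constant on $\{v\ne0\}$. Otherwise the harmless mechanisms are
$$1/G=\alpha+\beta\coth(\ell/2).$$

### 3.4 The size of the failure

Let $Z$ be binary. Define the *leak* as the largest dependence that the observed-only penalty misses:
$$\Lambda=\sup_{H\text{ passes}}\mathrm{TV}\big(P(H\mid Z=1),\,P(H\mid Z=0)\big).$$
In this subsection $X$ has density $(p_0+p_1)/2$. Let $t=\mathbb E|v|$, which is the total variation distance between $p_0$ and $p_1$. Put
$$d=\mathbb E[Gv]/\mathbb E[G],\qquad w=G(v-d).$$

**Proposition 5 (leak).** *We have $\Lambda=\min_c\mathbb E|v-cw|$, and a binary representation attains the supremum.*

*Suppose also that $t>0$, and that $G(X)$ has a density on an interval $[(1-\gamma)g_+,g_+]$ that lies between $1/M$ and $M$ times the uniform density. Then*
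$$\frac{\gamma\,t^2}{1152\,M^3\log^2(12M/t)}\le\Lambda\le2\gamma t.$$
*For every $\gamma\in(0,1/2]$ and $t\in(0,1]$, there is an example with $M=2$ and $\Lambda\le\gamma t^2/\log^2(e/t)$.*

The proof is in Appendix D. The leak is always of first order in the relative spread $\gamma$ of the propensity. Its smallest possible order is $\gamma t^2/\log^2(e/t)$. The logarithm comes from truncating an exceptional solution of (1).

### 3.5 Failures of the summed objective

If $G$ is harmless in each class, the summed penalty has the right zeros. But the constraint from one class could also compensate for the error in another. The next result limits this possibility.

**Proposition 6.** *Let $Z$ be finite. Suppose that either $G(x,y)=G(x)$ and $G(X)$ has no atoms, or the vector $(G(X,y))_y$ has a Lebesgue density. Let*
$$S(X)=\big(G(X,y),\,P(Y=y\mid X)\big)_y.$$
*Unless $X\perp(Y,Z)\mid S(X)$, neither of the constraints $H\perp Z\mid Y$ and $H\perp Z\mid Y,\Delta=1$ implies the other.*

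One might still hope that training does not select a false pass. We examine this in the favorable setting where an ideal model exists, similar to that of Makar et al. (2022). Let $Y$ and $Z$ be binary, and let $G$ depend on $X$ only. Suppose that a statistic $R=R(X)\in(0,1)$ satisfies
$$R\perp Z\mid Y,\qquad X\perp Y\mid R,Z,\qquad P(Y=1\mid R)=R.\tag{2}$$
In training, let $\pi_y=P(Z=1\mid Y=y)\in(0,1)$, with $\pi_0\ne\pi_1$. At test time, $\pi_0$ and $\pi_1$ are exchanged.

For a predicted probability $H$, let $L(H)=\mathbb E[Y\log H+(1-Y)\log(1-H)]$. The ideal model has the same value $L^\star=L(R)$ throughout $\mathcal F$, and it solves the full-data constrained problem. Let $\Lambda_r$ be the leak for the two laws $P(X\mid R=r,Z=z)$, and set
$$\Gamma=2(\pi_1-\pi_0)^2\,\mathbb E\big[R(1-R)\Lambda_R^2\big].$$

**Proposition 7 (trained model).** *Assume (2).*

*(a) If $R$ violates the observed-only constraint, then every $H$ that satisfies it has $L_{\rm train}(H)+L_{\rm test}(H)<2L^\star$.*

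*(b) Suppose $R$ satisfies the constraint. Fix any kernel and any penalty weight, including a hard constraint. Every $H$ within $\delta$ of the supremum of the observed-only training objective has*
$$L_{\rm train}(H)\ge L^\star+\Gamma-\delta,\qquad L_{\rm test}(H)\le L^\star-\Gamma+\delta.$$

Both proofs are in Appendix E. A solution of the observed-only constrained problem can therefore match the ideal model on both distributions only if (1) holds on almost every level set of $R$. When $\Gamma>0$ in case (b), validation on the training distribution prefers the wrong model.

## 4 Examples

### 4.1 Example 1: An exceptional mechanism

Let $X$ be uniform on three points.

| $x$ | 1 | 2 | 3 |
|---|---|---|---|
| $P(Z=1\mid x)$ | 0.2 | 0.6 | 0.7 |
| $v(x)$ | −0.6 | 0.2 | 0.4 |
| $G(x)$ | 1 | 1/9 | 1/6 |

Here $1/G=3+1.2/v$, so $G$ is harmless. Yet restricting to complete cases moves $P(Z=1)$ from $0.5$ to $0.3$. For the invariant representation with $P(H=1\mid x)=(1/3,1,0)$, it moves $P(H=1)$ from $4/9$ to $8/23$.

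### 4.2 Example 2: A Gaussian nuisance

Let $(X,Z)$ be jointly Gaussian and dependent, and let $U=\mathbb E[Z\mid X]$. *A mechanism is harmless exactly when it is a function of $U$.*

To see this, note that $X\perp Z\mid U$. In standardized canonical coordinates, $U$ has components $U_1,\dots,U_r$ with positive correlations to $Z_1,\dots,Z_r$. Conditioning on $Z$ maps each Hermite polynomial in $U$ to a nonzero multiple of the same polynomial in $Z$. It is therefore injective on square-integrable functions of $U$.

Hence $N$ consists of the bounded $f$ with $\mathbb E[f\mid U]=0$, and $\mathcal V$ consists of the mean-zero functions of $U$. If $a$ is a function of $U$, then $T_a$ preserves $\mathcal V$. Conversely, if $T_aU_1\in\mathcal V$, then $aU_1$ is a function of $U$, and so is $a$. Since $T_a$ is self-adjoint, preserving $\mathcal V$ is equivalent to $a\in\mathcal A$.

Now take scalar $Z$ and a mechanism that is continuous and strictly increasing in $U$. It is harmless for $Z$. By Proposition 4, it fails for every partition of the values of $Z$ into finitely many intervals, at least two of which have positive probability. Binning a nuisance can thus invalidate a complete-case analysis.

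### 4.3 Example 3: The simulation of Goldstein et al.

Let $X_1\sim\mathrm{Normal}(Y-Z,\sigma^2)$ and $X_2\sim\mathrm{Normal}(Y+Z,\sigma^2)$, independently given $(Y,Z)$. Put $C=(X_1+X_2)/2$ and $U=(X_2-X_1)/2$. Then (2) holds with $R$ a logistic function of $C$.

On each level set of $R$ we have $v=\tanh((U-1/2)/\sigma^2)$. This is almost surely nonzero and has $0$ in its support. By (1), $\Gamma>0$ for every mechanism $G(X)$ that is not a function of $C$.

The original experiment chooses its mechanism so that $C$ is falsely rejected. No such choice is needed for training to fail. If $G$ is any nonconstant function of $U$, then $C$ has zero observed-only penalty, and Proposition 7(b) shows that training prefers a model with worse test likelihood.

## 5 Related work

The closest result is Proposition 2 of Goldstein et al. (2022), which exhibits each failure on a separate distribution. In fairness, Mozannar et al. (2020) give a sufficient independence condition for learning from voluntarily reported attributes. It covers reporting probabilities that depend only on the label and the attribute. Kallus and Zhou (2018) study the disparity that remains after equalizing on censored data, and Goel et al. (2021) study graphically which fairness quantities are recoverable.

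Other work asks when selection preserves a given odds ratio (Didelez et al., 2010; Bareinboim and Pearl, 2012) or a given conditional independence (Tu et al., 2019). Those criteria are stated in terms of graphs. We fix a distribution, quantify over all representations, and obtain necessary and sufficient conditions.

It is classical that if $H\perp Z$ holds marginally and in *both* strata of a binary $\Delta$, then $H\perp\Delta$ or $Z\perp\Delta$ (Yule, 1903; Dawid, 1980). Cases 1 and 2 of Proposition 2 correspond to these alternatives. Case 3 is possible because complete-case analysis uses only one stratum.

Invariant representations are ancillary statistics when $Z$ is viewed as a parameter. The σ-field $\mathcal S_2$ is a randomized version of the laminal ancillary of Basu (1959). Example 2 uses the completeness argument behind Basu's theorem (Basu, 1955). The equation $\mathbb E[1/(a-\lambda)]=0$ is the secular equation of constrained eigenvalue problems (Golub, 1973). The formula for $\Lambda$ is an instance of generalized Neyman–Pearson duality (Dantzig and Wald, 1951). To our knowledge, the equivalence of the two failures, the trichotomy, and the bounds on the leak and the test likelihood are new.

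## 6 Conclusion

We have characterized the ignorable, positive mechanisms under which complete cases identify the invariant representations within a class. For a binary nuisance whose log-likelihood ratio has a continuous law with zero in its support, only a constant mechanism works. In that setting, normalized inverse weights give the right solutions only if they are correct up to scale. Other nuisances admit more mechanisms, in the three ways listed in Proposition 2.

Two questions remain. For the penalty summed over classes we have separate necessary and sufficient conditions, but no full classification. For continuous nuisances, we have not bounded the population dependence of a model whose observed-only penalty is small but nonzero.

## Appendix A. Equivalence of the two failures

**Proof of Proposition 1.** Put $a=1/G$. For a representation $H$ and a set $C$ of its values, let $f_C(x)=P(H\in C\mid X=x)$. Then $H$ is invariant exactly when every $f_C$ lies in $N+\mathbb R$.

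By ignorability,
$$P(H\in C\mid Z,\Delta=1)=\frac{\mathbb E[Gf_C\mid Z]}{\mathbb E[G\mid Z]}.$$
This equals a constant $c$ exactly when $G(f_C-c)\in N$. So $H$ passes exactly when every $f_C$ lies in $aN+\mathbb R$.

After an affine rescaling, every bounded function is $P(H=1\mid X)$ for some binary $H$. Subtracting means therefore gives
$$\text{(i)}\iff T_aN\subseteq N,\qquad\text{(ii)}\iff N\subseteq T_aN.$$

For $f,g\in L^2_0$ we have $\langle T_af,g\rangle=\mathbb E[afg]$. Thus $T_a$ is self-adjoint and $T_a\ge I$. Its inverse is
$$T_a^{-1}f=G\big(f-\mathbb E[Gf]/\mathbb E[G]\big).$$
Both operators preserve boundedness, and $N$ is the set of bounded elements of $\mathcal N$. Hence (i) says that $T_a$ preserves $\mathcal N$, and (ii) says that $T_a^{-1}$ does.

Let $Q$ be the orthogonal projection onto $\mathcal N$. A self-adjoint operator preserves $\mathcal N$ exactly when it commutes with $Q$. Finally, $T_a$ commutes with $Q$ exactly when its inverse does. ∎

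## Appendix B. The trichotomy

**Proof of Proposition 2.**

*Two algebras.* Among bounded functions, define
$$\mathcal A_1=\{a:aN\subseteq N\},\qquad\mathcal A_2=\{a:a(N+\mathbb R)\subseteq N+\mathbb R\}.$$
Each is an algebra that contains the constants and is closed under bounded pointwise limits. By the functional monotone class theorem, $\{B:\mathbf 1_B\in\mathcal A_i\}$ is a σ-field, and $\mathcal A_i$ is the set of its bounded measurable functions.

For invariant $H$, we have $H\perp(Z,\mathbf 1_B)$ exactly when $\mathbf 1_B\bar f_C\in N$ for all $C$. Likewise, $(H,\mathbf 1_B)\perp Z$ exactly when $\mathbf 1_Bf_C\in N+\mathbb R$ for all $C$. The two σ-fields are therefore $\mathcal S_1$ and $\mathcal S_2$.

For $f\in N$ we have $af=T_af+\langle\bar a,f\rangle$. It follows that
$$\mathcal A_1=\{a\in\mathcal A:\bar a\in\mathcal V\},\qquad\mathcal A_2=\{a\in\mathcal A:\bar a\in\mathcal N\}.\tag{3}$$
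In particular, $\mathcal A_1\cap\mathcal A_2=\mathbb R$.

*A commutator of rank two.* Suppose $\dim\mathcal A\ge3$, and take a nonconstant $a\in\mathcal A$. Scale it so that $\|\bar a\|_2=1$. Choose $b\in\mathcal A$ such that $\bar a,\bar b$ are orthonormal.

For $f\in L^2_0$, direct calculation gives $T_aT_bf=T_{ab}f-\langle\bar b,f\rangle\bar a$. Therefore
$$Kf:=(T_aT_b-T_bT_a)f=\langle\bar a,f\rangle\bar b-\langle\bar b,f\rangle\bar a.$$
The range of $K$ is the plane $E=\operatorname{span}(\bar a,\bar b)$, and $K$ rotates this plane by a right angle.

The projection $Q$ commutes with $T_a$ and $T_b$, so it commutes with $K$ and preserves $E$. Its restriction to $E$ is an orthogonal projection. This restriction cannot have rank one, because the rotation preserves no line. Hence $E\subseteq\mathcal V$ or $E\subseteq\mathcal N$.

By (3), $\mathcal A=\mathcal A_1\cup\mathcal A_2$. A vector space is not the union of two proper subspaces, so case 1 or case 2 holds.

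*The remaining case.* Suppose $\mathcal A$ equals neither algebra. Then $\dim\mathcal A=2$, and both algebras equal $\mathbb R$. This gives the form in case 3.

Let $a=1/G\in\mathcal A$ be nonconstant. By (3), $\bar a$ lies in neither $\mathcal N$ nor $\mathcal V$. Since $T_a$ preserves both spaces and $T_a\bar G=-\mathbb E[G]\,\bar a$, the same is true of $\bar G$.

Because $\bar G\notin N$, the probability $P(\Delta=1\mid Z)$ is not constant. Because $\bar G\notin\mathcal V$, some $f\in N$ has $\mathbb E[Gf]\ne0$. The binary representation built from $f$ is invariant and depends on $\Delta$. ∎

**Proof of Proposition 3.** Write $a=1/G$ and $T=T_a$.

*At most two values.* A constant mechanism is not exceptional. If $a$ takes two values $a_1<a_2$, then $T\bar a=\lambda\bar a$ with $\lambda=a_1+a_2-\mathbb Ea\in(a_1,a_2)$. Any eigenfunction $f$ for $\lambda$ has $(a-\lambda)f$ constant, so the eigenspace is one-dimensional.

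If $G$ is harmless, $Q$ preserves this eigenspace. Thus $\bar a$ lies in $\mathcal N$ or $\mathcal V$, and (3) excludes case 3.

*At least three values.* Now $\bar a$ is not an eigenfunction, since otherwise the quadratic $(a-\lambda)(a-\mathbb Ea)$ would be constant. So its spectral measure $\mu$ under $T$ has at least two support points.

Choose smooth $\psi_1,\psi_2\ge0$ with disjoint compact supports and $\int\psi_j\,d\mu>0$. Put $u_j=\psi_j(T)\bar a$. Then
$$\langle\bar a,u_j\rangle>0,\qquad\langle u_2,T^ku_1\rangle=0\quad(k\ge0).\tag{4}$$

We check that the $u_j$ are bounded. The complex function $u(\tau)=e^{i\tau T}\bar a$ has constant $L^2$ norm and solves $u'=i(au-\mathbb E[au])$. Thus
$$u(\tau)=e^{i\tau a}\bar a-i\int_0^\tau e^{i(\tau-s)a}\,\mathbb E[au(s)]\,ds.$$
This gives $\|u(\tau)\|_\infty\le\|\bar a\|_\infty+|\tau|\,\|a\|_2\|\bar a\|_2$. Fourier inversion writes $u_j$ as an integral of $u(\tau)$ against a rapidly decreasing function, so $u_j$ is bounded.

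For $k\ge1$, let $v_k=T^{k-1}u_1/\|T^{k-1}u_1\|_\infty$. Define a nuisance, independent of $\Delta$ given $X$, by
$$P(Z=\pm k\mid X)=2^{-k-1}\big(1\pm v_k(X)\big).$$
Then $N$ consists of the bounded mean-zero functions orthogonal to every $v_k$. Self-adjointness gives $TN\subseteq N$, so $G$ is harmless.

We have $u_1\in\mathcal V$, and $u_2\in N$ by (4). Again by (4), $\bar a$ lies in neither $\mathcal N$ nor $\mathcal V$. Hence $G$ is exceptional. ∎

## Appendix C. Finite nuisances

**Proof of Proposition 4.** Write $m_z=P(Z=z\mid X)$. A bounded mean-zero $f$ lies in $N$ exactly when it is orthogonal to every $\bar m_z$. Projecting off these finitely many bounded functions preserves boundedness. So $N$ is dense in their orthogonal complement, and they span $\mathcal V$.

By Proposition 1 and self-adjointness, $G$ is harmless exactly when $T_a$ preserves $\mathcal V$. Since $\mathcal V$ is finite-dimensional, this holds exactly when it has a basis of eigenfunctions of $T_a$.

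For $f\in\mathcal V$, the equation $T_af=\lambda f$ is equivalent to $(a-\lambda)f=\beta$ for a constant $\beta$. If $\beta=0$, then $f$ vanishes outside $\{a=\lambda\}$.

If $\beta\ne0$, then $f=\beta/(a-\lambda)$. Boundedness of $f$ keeps $\lambda$ outside the support of $a$. Since $\mathbb Ef=0$, the function $a-\lambda$ takes both signs, so $\lambda$ lies in a gap. The map $\lambda\mapsto\mathbb E[1/(a-\lambda)]$ is strictly increasing on each gap, so each gap contributes at most one basis element.

If $a$ has no atoms, there are no eigenfunctions with $\beta=0$. Hence $\dim\mathcal V\le J-1$. Finally, $\mathcal V=\{0\}$ means $X\perp Z$. ∎

For binary $Z$ we may take $P(Z=1)=1/2$. Then $v$ spans $\mathcal V$, and the eigenfunction equation is (1).

If $X$ has no atoms, Lyapunov's convexity theorem replaces any $[0,1]$-valued $f$ by an indicator with the same integrals against the finitely many functions $m_z$ and $Gm_z$. This makes the false pass and the false rejection deterministic.

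## Appendix D. Bounding the leak

**Proof of Proposition 5.**

*The formula.* Take $P(Z=1)=1/2$, so that $\mathbb Ev=\mathbb Ew=0$. For a set $C$ of values of $H$, put $f=2f_C-1$. Then
$$P(H\in C\mid Z=1)-P(H\in C\mid Z=0)=\mathbb E[fv].$$
The same difference on complete cases is $\mathbb E[fw]/\big((1-d^2)\mathbb EG\big)$. Therefore
$$\Lambda=\sup\{\mathbb E[fv]:|f|\le1,\ \mathbb E[fw]=0\}\le\inf_c\mathbb E|v-cw|.$$
If $w=0$, then $v=0$ and there is nothing to prove. Otherwise let $c$ be the smallest minimizer of the convex, coercive function on the right. Its one-sided derivatives give
$$\big|\mathbb E[w\operatorname{sign}(v-cw)]\big|\le\mathbb E\big[|w|\,\mathbf 1\{v=cw\}\big].$$
So there is $\theta\in[-1,1]$ for which
$$f=\operatorname{sign}(v-cw)+\theta\operatorname{sign}(w)\mathbf 1\{v=cw\}\tag{5}$$
satisfies $\mathbb E[fw]=0$. This $f$ has $\mathbb E[fv]=\mathbb E|v-cw|$. The binary representation with $P(H=1\mid X)=(1+f)/2$ attains the supremum.

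*The upper bound.* Rescaling $G$ does not change $\Lambda$, so let $g_+=1$. Taking $c=1$ and using $\mathbb E[Gv]=\mathbb E[(G-1)v]$ gives
$$\Lambda\le\mathbb E|(1-G)v|+|\mathbb E[Gv]|\le2\gamma t.$$

*The lower bound.* Exchange the values of $Z$ if needed, so that $0\le d\le1$. For the minimizing $c$, put
$$\rho=|(1-cG)v+cGd|,\qquad\text{so that }\mathbb E\rho=\Lambda.$$
The positive and negative parts $v_\pm$ both have mean $t/2$. We claim that there are $g\in[1-\gamma,1]$, $b\ge0$ and $u\in\{v_+,v_-\}$ with
$$|G-g|\,u\le\rho+b,\qquad\rho\ge b-2|G-g|.\tag{6}$$

- If $c\le0$, then $\rho\ge v_-$. Take $(g,b,u)=(1,0,v_-)$.
- If $0<c\le1$, then $\rho\ge(1-G)v_+$. Take $(1,0,v_+)$.
- If $c>1/(1-\gamma)$, then $\rho\ge(G-1/c)v_-$. Take $(1-\gamma,0,v_-)$.
- Otherwise take $g=1/c$, $b=gd$ and $u=v_-$. Since $c>1$,
$$\rho\ge|(g-G)v+Gd|=|b+(G-g)(d-v)|.$$
The last expression gives the second inequality in (6). For the first, consider $v<0$. If $G\ge g$, then $\rho\ge(G-g)v_-$. If $G<g$, then $(g-G)v_-\le\rho+Gd\le\rho+b$.

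Let $s=\gamma t/(12M)$ and $\kappa=\log(\gamma/s)=\log(12M/t)>1$. Split according to whether $|G-g|\le s$. The first inequality in (6) and the upper bound on the density give
$$\frac t2=\mathbb Eu\le\frac{2Ms}\gamma+\frac\Lambda s+\frac{2Mb\kappa}\gamma.$$
The first term on the right is $t/6$. So either $\Lambda\ge st/6=\gamma t^2/(72M)$, which suffices, or
$$b\ge b_0:=\frac{\gamma t}{12M\kappa}.$$
In the latter case, (6) gives $\rho\ge b_0/2$ on $\{|G-g|\le b_0/4\}$. By the lower bound on the density, this event has probability at least $b_0/(4M\gamma)$. Hence
$$\Lambda\ge\frac{b_0^2}{8M\gamma}=\frac{\gamma t^2}{1152M^3\kappa^2}.$$

*Sharpness.* Choose $\eta\in(0,1]$ with $\eta\log(e/\eta)=t$. Let $\gamma'=\gamma/(1-\gamma)$ and $\lambda=1+\gamma'/2$. Take $X$ uniform on $[-1,1]$, and set
$$1/G=\lambda+\gamma'X/2,\qquad v=\operatorname{sign}(X)\min(1,\eta/|X|),\qquad P(Z=1\mid X)=\frac{1+v}2.$$
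Then $\mathbb Ev=0$ and $\mathbb E|v|=t$. The density of $G$ at $g\in[1-\gamma,1]$ is $1/(\gamma'g^2)$, which is within a factor of two of uniform.

Put $b=\gamma'\eta/2$ and
$$r=v-\lambda Gv-bG=-\tfrac12\gamma'G\,(\eta-|X|)_+.$$
Then $\mathbb E|r|\le\gamma'\eta^2/4$. The function $v-\lambda w=r+(b+\lambda d)G$ has mean zero, so $|b+\lambda d|\,\mathbb EG\le\mathbb E|r|$. Since $\gamma'\le2\gamma$ and $\eta\le t$,
$$\Lambda\le2\,\mathbb E|r|\le\gamma\eta^2\le\frac{\gamma t^2}{\log^2(e/t)}.\qquad∎$$

## Appendix E. The summed objective

**Proof of Proposition 6.** Let $q_y=P(Y=y\mid X)$. Define vectors of functions, indexed by $(y,z)$:
$$\mu_{yz}=P(y,z\mid X)-P(z\mid y)\,q_y,\qquad\xi_{yz}=\big(P(z\mid y,\Delta=1)-P(z\mid y)\big)q_y.$$
Let $\mathsf G$ be the diagonal matrix with entries $G(X,y)$, and put $\nu=\mathsf G(\mu-\xi)$. The full constraint says that $\mathbb E[f_C\mu]=0$ for all $C$. The observed-only constraint says that $\mathbb E[f_C\nu]=0$ for all $C$.

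If one constraint implies the other, the kernels of these two finite systems of linear functionals are nested. So $\mu=A\nu$ or $\nu=A\mu$ for a constant matrix $A$. That is,
$$(I-A\mathsf G)\mu=-A\mathsf G\xi\qquad\text{or}\qquad(\mathsf G-A)\mu=\mathsf G\xi.$$
Both $\det(I-A\mathsf G)$ and $\det(\mathsf G-A)$ are nonzero polynomials in $(G(X,y))_y$. They remain nonzero polynomials when all these variables are set equal. Under either hypothesis, both determinants are therefore almost surely nonzero.

Solving shows that $\mu$ is a function of $S(X)$. So is $P(y,z\mid X)$, which gives $X\perp(Y,Z)\mid S(X)$. ∎

**Proof of Proposition 7.** The midpoint $P_\perp=(P_{\rm train}+P_{\rm test})/2$ belongs to $\mathcal F$ and has $Z\perp Y$. By (2), $(R,Y)\perp Z$ under $P_\perp$, and so
$$P_\perp(Y=1\mid X,Z)=P_\perp(Y=1\mid R,Z)=R.$$
The log score is strictly proper. Hence
$$L_{\rm train}(H)+L_{\rm test}(H)=2L_\perp(H)\le2L^\star,\tag{7}$$
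with equality only if $H=R$. This proves (a). It also shows that $R$ is optimal among invariant models.

For (b), apply the construction (5) on each level set of $R$, to obtain functions $f_r$. These are jointly measurable in $(r,x)$. Indeed, one function $v$ serves for all level sets: it is $2P(Z=1\mid X)-1$, computed in the member of $\mathcal F$ where $Z$ is a fair coin independent of $Y$. The constants $d$, $c$ and $\theta$ are then measurable functions of $r$.

Draw a bit $B$ with $P(B=1\mid X)=(1+f_R(X))/2$. By (2), and because $G$ depends only on $X$, the law of $X$ given $(R,Y,Z,\Delta=1)$ does not depend on $Y$. The construction therefore gives $B\perp Z\mid R,Y,\Delta=1$. Since $R$ satisfies the observed-only constraint, so does $(R,B)$. So does
$$H'=P_{\rm train}(Y=1\mid R,B).$$

By (2), under the training distribution,
$$P(B=1\mid R,Y=1)-P(B=1\mid R,Y=0)=(\pi_1-\pi_0)\Lambda_R.$$
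Pinsker's inequality, applied within each class, gives
$$L_{\rm train}(H')-L^\star=I(B;Y\mid R)\ge2(\pi_1-\pi_0)^2\,\mathbb E\big[\big(R(1-R)^2+(1-R)R^2\big)\Lambda_R^2\big]=\Gamma.$$

The model $H'$ has zero penalty, and the penalty is always nonnegative. Any $H$ within $\delta$ of the supremum therefore has $L_{\rm train}(H)\ge L^\star+\Gamma-\delta$. Inequality (7) then gives the bound on $L_{\rm test}(H)$. ∎
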